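# A Short Proof of the Weak Oracle Property in Structured Multiple-Index Models under Revised Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lin, Zhao, Liu and Zhang (2023) state that their penalised kernel estimator for ultrahigh-dimensional structured multiple-index models is consistent in selection and in estimation. We show that two of the printed rate conditions are incompatible when their exponent $\gamma$ is nonnegative and the expected Hessian has bounded entries. We remove one of the two and give a short, self-contained proof of the repaired theorem. The result concerns a local maximiser. It assumes a smooth kernel, tail conditions, index densities bounded away from zero, a smooth and identifiable population profile, bounded-inverse and irrepresentable conditions on the profile information, and a lower bound on the bandwidth. The printed $\ell_\infty$ bound is recovered for the MCP and SCAD penalties under a minimum signal condition, and up to a constant factor for other concave penalties. The proof uses one concentration bound in a Sobolev space, one contraction and one maximisation over a ball.

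*Key words and phrases:* Backfitting, concave penalty, multiple-index model, profile likelihood, variable selection.

## 1. Introduction

Semiparametric models with a few linear indices can accommodate many covariates while keeping every unknown function univariate. Lin et al. (2023) study the model

$$
Y=m\{f_1(\mathbf X'\beta_1),\dots,f_d(\mathbf X'\beta_d),\varepsilon\},\tag{1.1}
$$

in which $m$ is known, $d$ is fixed, and the $\beta_k\in\mathbb R^{p}$ are sparse unit vectors. Their basic result is their Theorem 1, whose hypotheses are assumed in all their later theorems. It says that a penalised kernel estimator finds the zero coefficients and estimates the other coefficients and the functions consistently. Lv and Fan (2009) call the statement about the coefficients the weak oracle property.

The theorem is patterned on that of Lin and Lv (2013) for additive hazards regression. Their argument controls the inverse of the sample Hessian, its off-diagonal block and its least eigenvalue. Lin et al. (2023) likewise begin with a proposition on the sample Hessian. This route is laborious for (1.1), because the objective depends on $\beta$ through the implicit solution of nonlinear backfitting equations. The closest other result we know is that of Cui et al. (2024), on least squares in a partially linear single-index model. It requires the tuning parameter to dominate the error rate of the kernel *derivative* estimator.

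Our proof never differentiates the profile objective twice, and it uses no U-statistics or chaining. It rests on two observations.

1. Up to a second-order remainder, the estimated and the ideal profile scores differ by two nearly centred sample averages, evaluated at the kernel error and at its derivative in $\beta$. A bound that is uniform over a Sobolev ball controls both, although the functions inserted are random. The same bound solves the backfitting equations.
2. A maximiser over a Euclidean ball exists by compactness. Once it is known to be interior, its first-order condition gives the $\ell_\infty$ bound.

Several ingredients are borrowed. The population profile and its orthogonality come from Severini and Wong (1992); see also Lam and Fan (2008). Treating backfitting as an operator equation follows Mammen et al. (1999) and, for nonlinear equations, Yu et al. (2008). The ball argument is that of Fan and Li (2001) and Fan and Peng (2004). Solving on the true support and then checking the other coordinates follows Wainwright (2009) and Lv and Fan (2009).

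What we prove is a repaired theorem, and it differs from the printed one. Proposition 1 shows why a repair is needed. In addition, Conditions (C1)–(C7) of Lin et al. (2023) are in a supplement that was not available to us. We therefore state our own conditions, and we do not claim that they follow from theirs. Remark 2 lists the differences.

Section 2 recalls the estimator, and Section 3 states the conditions and results. Section 4 shows by example that the conditions can be met, and Section 5 concludes. The Appendix contains all proofs.

## 2. Estimation procedure

Let $(Y_i,\mathbf X_i)$, $i\le n$, be independent copies of $(Y,\mathbf X)$, whose law may depend on $n$. Write $P_n$ for the sample mean and $P$ or $E$ for expectation. Stack the $\beta_k$ into $\beta\in\mathbb R^{dp}$ and put $U=U(\beta)=(\mathbf X'\beta_1,\dots,\mathbf X'\beta_d)'$. For functions $\phi=(\phi_1,\dots,\phi_d)$, let $\phi(U)$ have entries $\phi_k(U_k)$.

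Let $Q(y,v)$, $v\in\mathbb R^d$, be the log-likelihood or a negative loss, with partial derivatives $Q_k$. For given $\beta$, the estimates $\hat f_k(x;\beta)$ and slopes $\eta_k(x)$ solve

$$
P_n\big[K_h(U_k-x)\,(1,\,U_k-x)'\,Q_k(Y,\tilde v)\big]=0,\qquad k=1,\dots,d.\tag{2.1}
$$

Here $K_h=K(\cdot/h)/h$, $\tilde v_k=\hat f_k(x;\beta)+\eta_k(x)(U_k-x)$, and $\tilde v_l=\hat f_l(U_l;\beta)$ for $l\ne k$. The estimator $\hat\beta$ maximises

$$
M(\beta)=\hat L(\beta)-\lambda\sum_{j=1}^{dp}\rho_\lambda(|\beta_j|),\qquad \hat L(\beta)=P_nQ\{Y,\hat f(U;\beta)\},\tag{2.2}
$$

on $\mathbb S=\{\beta:\|\beta_k\|=1\text{ for all }k\}$, with the first entry of each $\beta_k$ positive. From now on $j$ indexes the coordinates of $\beta$, and $X_j$ is the corresponding covariate. The final estimate $\hat f_k$ is $\hat f_k(\cdot;\hat\beta)$ on the support of $U_k(\hat\beta)$, continued as a constant on either side.

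These are equations (2.7) and (2.8) in the accepted version of Lin et al. (2023). As is usual for nonconcave problems, our results concern the root of (2.1) near the truth and a local maximiser of (2.2). The existence of both is proved.

## 3. Asymptotic properties

A superscript 0 marks true values. Let $\mathcal A$ be the support of $\beta^0$, and set

$$
s=|\mathcal A|,\quad \Delta=\beta-\beta^0,\quad m_\beta=\tfrac12\min_{j\in\mathcal A}|\beta_j^0|,\quad r_n=h^2+\{\log n/(nh)\}^{1/2}.
$$

We take $p\ge n$. The symbol $\partial_j$ denotes differentiation in $\beta_j$. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum. The letters $c,C$ denote positive constants.

Lin et al. (2023) use $\varphi_n=\|H^{-1}\|_\infty$, where $H$ is minus the expected Hessian of $Q\{Y,f^0(U)\}$ in $\beta_{\mathcal A}$ at $\beta^0$. The last line of their condition (3.17) requires both

$$
n^\gamma r_n=o(\lambda)\qquad\text{and}\qquad \varphi_n\lambda\le Cr_n.\tag{3.1}
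$$

**Proposition 1.** *If the entries of $H$ are bounded, then $\varphi_n\ge c$, and (3.1) cannot hold with $\gamma\ge0$.*

**Remark 1.** The main text of Lin et al. (2023) gives no range for $\gamma$; in Lin and Lv (2013) it is $[0,1/2]$. For such $\gamma$ the printed theorem is vacuously true, which we do not count as a proof. We discard the second requirement in (3.1). Their further assumption $\varphi_n\le Cn^{-\gamma}$ then forces $\gamma=0$ and $\varphi_n\asymp1$, so we work in that regime.

The following conditions hold uniformly in $n$, in all indices, and in $\beta\in\mathcal N=\{\beta:\beta_{\mathcal A^c}=0,\ \|\Delta\|_1\le c_0\}$, for some fixed $c_0>0$.

**(R1)** The kernel $K\in C^4(\mathbb R)$ is a density, positive on $(-1,1)$ and zero elsewhere.

**(R2)** The support of $U_k$ is an interval $I_k=I_k(\beta)\subset[-C,C]$, on which its density $g_k$ lies between $c$ and $C$.

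**(R3)** There is a population profile $f(x;\beta)$, $x\in\mathbb R$, with $f(\cdot;\beta^0)=f^0$. The functions $f$ and $\partial_jf$ are $C^2$ in $(x,\beta)$. They are bounded, as are their first two derivatives along unit directions in $(x,\beta_{\mathcal A})$. Put

$$
v=f(U;\beta),\quad \xi=\nabla Q(Y,v),\quad W=-\nabla^2Q(Y,v),\quad Z_j=\partial_jv,\quad S_j=\xi'Z_j,
$$

where $Z_j$ is a total derivative. Then $E(\xi^0\mid\mathbf X)=0$ and, for all $\phi_k\in C^1(I_k)$,

$$
E\{\xi'\phi(U)\}=0,\qquad \big|E\,\partial_j\{\xi'\phi(U)\}\big|\le C\|\Delta\|\,\|\phi\|_\infty.\tag{3.2}
$$

**(R4)** Within distance $c$ of $v$, the function $Q(Y,\cdot)$ is $C^4$, with derivatives of orders 1 to 4 bounded by a variable $G=G(Y,\mathbf X)\ge1$. For some $\iota,\iota'\in(0,\infty]$, where $\infty$ means bounded,

$$
P(|X_j|>x)\le Ce^{-cx^\iota},\qquad P(G>x)\le Ce^{-cx^{\iota'}}.
$$

With $G_j=G(1+|X_j|)$, we have $E(G_j^2\mid U_k)\le C$. Also $E\|U(u)\|^4\le C$ for unit vectors $u$ supported on $\mathcal A$.

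**(R5)** For $\phi_k\in L^2(I_k)$, we have $E\{\phi(U)'W\phi(U)\}\ge c\|\phi\|_{L^2}^2$. The functions

$$
(\Pi\phi)_k(x)=\sum_{l\ne k}\frac{E\{W_{kl}\phi_l(U_l)\mid U_k=x\}}{E(W_{kk}\mid U_k=x)},\qquad\|\phi\|_{L^2}\le1,
$$

are uniformly equicontinuous on $I_k$.

**(R6)** The penalty $\rho_\lambda$ is nondecreasing, concave and $C^1$ on $[0,\infty)$, with $\dot\rho_\lambda(0+)=\rho_0>0$ fixed.

**(R7)** Let $\Sigma_{ij}=E(Z_i'WZ_j)$ at $\beta^0$ be the profile information. The block $\Sigma_{\mathcal{AA}}$ is positive semidefinite, and its null space is spanned by the $\beta_k^0$, each padded with zeros. Its Moore–Penrose inverse $\Sigma^+$ satisfies, for some fixed $\alpha\in(0,1)$,

$$
\bar\varphi_n:=\|\Sigma^+\|_\infty\le C,\qquad \|\Sigma_{\mathcal A^c\mathcal A}\Sigma^+\|_\infty\le C\wedge\frac{(1-\alpha)\rho_0}{\dot\rho_\lambda(m_\beta)}.
$$

All these are population conditions. The first part of (3.2) is the population form of (2.1). The second follows by differentiation, with zero on the right, if the first holds on an open set. The inequality in (R5) makes the functions identifiable. Its continuity requirement holds for $d=1$, and more generally when $E(W\mid\mathbf X)$ is diagonal. The null vectors in (R7) are unavoidable, since rescaling $\beta_k$ can be absorbed by $f_k$.

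Put $B=(\log n)^{1/\iota'}(\log p)^{1/\iota}$.

**Theorem 1.** *Assume (R1)–(R7), $h\to0$,*

$$
s\lambda\to0,\qquad r_n=o(\lambda),\qquad \log p=o(n\lambda^2),\qquad m_\beta\ge(\bar\varphi_n\rho_0+c)\lambda,\tag{3.3}
$$

*and*

$$
h^{-1}+B^4\log p=O(nh^2).\tag{3.4}
$$

*With probability tending to one, $M$ has a local maximiser $\hat\beta$ on $\mathbb S$, with the same signs as $\beta^0$, such that*

*(a) $\hat\beta_{\mathcal A^c}=0$;*

*(b) $\|\hat\beta_{\mathcal A}-\beta^0_{\mathcal A}\|_\infty\le\lambda\{\bar\varphi_n\dot\rho_\lambda(m_\beta)+o(1)\}$;*

*(c) $\sup_{x\in I_k(\beta^0)}|\hat f_k(x)-f_k^0(x)|=o(1)$ for every $k$.*

*The $o(1)$ terms are deterministic. If $\bar\varphi_n\dot\rho_\lambda(m_\beta)\le(1-\alpha)\varphi_n\rho_0$, then (b) gives the printed bound $\varphi_n\lambda\rho_0$.*

Lin et al. (2023) use the MCP penalty of Zhang (2010). For MCP and SCAD with shape parameter $a$, we have $\dot\rho_\lambda(m_\beta)=0$ once $m_\beta\ge a\lambda$. In that case the printed bound holds, and improves to $o(\lambda)$.

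**Remark 2.** Each requirement in (3.3) follows from one in their (3.17), if the constant in their signal condition is large enough. We do not need their local curvature conditions. On the other hand, Theorem 1 has four restrictions.

- The bandwidth condition (3.4) is added. It admits $h\asymp n^{-1/5}$ and $h\asymp n^{-1/3}$ when $\log p$ is not too large.
- Conditions (R1)–(R5) may be stronger than theirs. For instance, (R1) excludes the Epanechnikov kernel, (R2) forces the active covariates to be bounded, and (R5) generally excludes two coinciding indices.
- The matrix conditions concern $\Sigma$ rather than $H$. Some such condition is necessary. Take $\mathbf X=(T,T^2)'$ with $T$ uniform on $[1,2]$, a linear link and least squares. Then $H$ is invertible, but every index with positive coefficients is monotone in $T$, so $\beta^0$ is not identified.
- For penalties such as the Lasso, (b) has the printed order but possibly another constant.

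The same proof gives asymptotic normality. Let $\ell_n=s\log n+\log p$ and

$$
\omega=h^3+(nh^2)^{-1}+\ell_n/(nh).
$$

**Theorem 2.** *Under the conditions of Theorem 1, suppose that $ns\{\omega^2+\lambda^2\dot\rho_\lambda(m_\beta)^2\}\to0$. Then*

$$
\|\hat\beta_{\mathcal A}-\beta_{\mathcal A}^0-\Sigma^+P_nS^0_{\mathcal A}\|=o_P(n^{-1/2}).
$$

*For unit vectors $u$ with $\sigma_u^2=\operatorname{var}(u'\Sigma^+S^0_{\mathcal A})\ge c$, it follows that $\sqrt n\,u'(\hat\beta_{\mathcal A}-\beta^0_{\mathcal A})/\sigma_u\to N(0,1)$ in distribution.*

This is a counterpart of Theorem 2(a) of Lin et al. (2023) for a different range of bandwidths. It allows $h\asymp n^{-1/5}$, whereas they assume $nh^4\to0$.

## 4. An example

Take $d=1$, $Q=-(y-v)^2/2$, and let $\beta^0$ have $s$ entries equal to $s^{-1/2}$. Let $T$ be uniform on $[-1,1]$, $\varepsilon$ standard normal and $\mathbf R$ a vector of independent random signs, all independent. Set

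$$
\mathbf V=(I-\beta^0\beta^{0\prime})\mathbf R,\qquad \mathbf X=T\beta^0+(1-T^2)\mathbf V,\qquad Y=f^0(T)+\varepsilon,
$$

where $f^0$ is bounded, has three bounded continuous derivatives, and is not constant on $[-1,1]$.

Then $|V_j|\le2$ and $U=bT+(1-T^2)\mathbf V'\Delta$, with $b=\beta^{0\prime}\beta$. For small $\|\Delta\|_1$ and given $\mathbf V$, this is an increasing map from $[-1,1]$ onto $[-b,b]$. Its inverse $\psi(x)$ is smooth in $(x,b,\mathbf V'\Delta)$ for $|x|\le2$. Thus $U$ has density $E\dot\psi/2$, and

$$
f(x;\beta)=E\{f^0(\psi)\dot\psi\}/E\dot\psi
$$

is the regression of $Y$ on $U$. Patch it smoothly to $f^0$ for $3/2\le|x|\le2$. The first part of (3.2) holds on an open set of $\beta$, and $E(\mathbf V'u)^4\le3\|u\|^4$. Hence (R2)–(R5) hold with $G=C+|\varepsilon|$.

At $\beta^0$ we have $Z=\dot f^0(T)(1-T^2)\mathbf V$. So $\Sigma$ is a fixed positive multiple of $I-\beta^0\beta^{0\prime}$, and (R7) holds.

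The rate conditions are met by $h=n^{-1/5}$, $\lambda=n^{-2/5}\log n$, $s=o(n^{2/5}/\log n)$ and $\log p\le n^{1/5}$. For any $r<1$, the growth $\log p=n^r$ is allowed by taking $h=n^{-a}$ with $a$ small, $\lambda=h^2\log n$ and $s=o(1/\lambda)$.

## 5. Concluding remarks

Both theorems follow from one first-order expansion of the profile score, given in Lemma 3. We have not treated the convergence of the backfitting iterations, the pointwise limit law of $\hat f_k$, or the one-step estimator and efficiency statements in Theorems 3 and 4 of Lin et al. (2023).

## Appendix

**Proof of Proposition 1.** If $H_1$ is the first column of $H$, then $1=\|H^{-1}H_1\|_\infty\le\varphi_n\max_i|H_{i1}|$, so $\varphi_n\ge c$. But (3.1) gives $n^\gamma\varphi_n\le Cn^\gamma r_n/\lambda\to0$. ∎

Under (R3) and (R4) the entries of $H$ are bounded, so $\varphi_n\ge c$ in Theorem 1.

### A.1 Notation

Put $\tau=(h\omega)^{1/2}$, so that $\tau^2=h^4+(nh)^{-1}+\ell_n/n$. Conditions (3.3) and (3.4) imply

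$$
\omega=o(\lambda),\qquad B^2\ell_n=O(nh),\qquad B\ell_n/n=O(\omega).\tag{A.1}
$$

- For the first, $h^3+(nh^2)^{-1}=O(r_n)$, $s\log n/(nh)\le sr_n^2$, and $\log p/(nh)=O\{(\log p/n)^{1/2}\}$.
- For the second, $B^2\log p/(nh)=O(h)$ and $B^2s\log n/(nh)\le sr_n\{B^4\log n/(nh)\}^{1/2}\to0$.
- For the third, $B\le h^{-1}+B^4h^3$ and $B^4h^3\ell_n/n=O(sh^5)=o(h^3)$.

Let $\mathcal B=\{\beta:\beta_{\mathcal A^c}=0,\ \|\Delta\|\le\delta\}$, where $\delta=C_0\sqrt s\,\lambda$ and $C_0$ is fixed in Section A.4. Since $s\lambda\to0$, we have $\delta^2=o(\lambda)$ and, for large $n$, $\mathcal B\subset\mathcal N$. By (R2) the active covariates are bounded, so the endpoints of $I_k(\beta)$ are Lipschitz in the $\ell_1$ distance.

For a function $\phi$ on an interval $J$ of length at least $h$, define

$$
[\phi]_r=\sum_{i\le r}h^i|\phi^{(i)}|,\qquad \|\phi\|_{(r)}^2=\sum_{i\le r}h^{2i}\int_J|\phi^{(i)}|^2.
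$$

The one-dimensional Sobolev inequality, after rescaling, reads

$$
|\phi(x)|^2\le Ch^{-1}\int_{J\cap[x-h,x+h]}[\phi]_1^2.\tag{A.2}
$$

Letting $\phi$ decay linearly to zero over a length $h$ extends it to $\mathbb R$ and increases $\|\phi\|_{(1)}$ by at most a constant factor.

### A.2 The concentration bound

We use the following form of the inequality of Bousquet (2002). Take a countable class of functions with $|g|\le b$ and $Pg^2\le\sigma^2$, and let $D=\sup_g|(P_n-P)g|$. Then, with probability at least $1-e^{-x}$ and for a universal $C$,

$$
D\le C\{ED+\sigma(x/n)^{1/2}+bx/n\}.\tag{A.3}
$$

**Lemma 1.** *With probability tending to one, the following hold for all $\beta\in\mathcal B$, all $j,k,l$, all $\phi,\psi$ of $\|\cdot\|_{(1)}$-norm at most one, and every entry $\zeta$ of $\xi$, $X_j\xi$, $WZ_j$, $W$ or $G_j$:*

*(i) $|(P_n-P)\zeta\phi(U_k)|\le C\tau$;*

*(ii) $|(P_n-P)\zeta\phi(U_k)\psi(U_l)|\le C\sqrt\omega$;*

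*(iii) $|P_nS_j-P_nS_j^0+(\Sigma\Delta)_j|\le C(\|\Delta\|^2+\omega)$ and $|P_nS^0_j|\le C(\log p/n)^{1/2}$.*

*Proof.* Multiply every function by the indicator that $G\le C(\log n)^{1/\iota'}$ and $\max_j|X_j|\le C(\log p)^{1/\iota}$. For large $C$ this event fails with probability $O(n^{-4})$. So with probability tending to one no sample mean changes, and the expectations change by $O(1/n)$. We may therefore assume $|\zeta|+|S_j|\le CB$.

Fix $\beta$, $\zeta$, $k$ and $l$, and use (A.3) with $x=C\ell_n$. By (A.2), evaluation at a point is a vector of norm at most $Ch^{-1/2}$ in the separable Hilbert space with norm $\|\cdot\|_{(1)}$. The supremum in (i) is thus the norm of a centred mean of independent vectors, and $ED\le C(nh)^{-1/2}$. Also $\sigma\le C$ by (R2) and (R4), and $b\le CBh^{-1/2}$. By (A.1), the right side of (A.3) is at most $C\tau$.

For (ii), use the tensor product of two evaluation vectors. Each of the three bounds is multiplied by $Ch^{-1/2}$, and $\tau h^{-1/2}=\sqrt\omega$.

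For (iii), let $\varpi=\|U(\Delta)\|+\|\Delta\|$, so that $E\varpi^4\le C\|\Delta\|^4$. Taylor's formula gives

$$
|\xi-\xi^0|\le CG\varpi,\qquad |\xi-\xi^0+W^0Z^0\Delta|\le CG\varpi^2,\qquad |Z_j-Z_j^0|\le C(1+|X_j|)\varpi.
$$

Since $E(\xi^0\mid\mathbf X)=0$, we get $ES_j^0=0$ and

$$
ES_j=E\{(\xi-\xi^0)'Z_j\}=-(\Sigma\Delta)_j+O(\|\Delta\|^2),\qquad E(S_j-S_j^0)^2\le C\|\Delta\|^2.
$$

For the single function $S_j-S_j^0$, (A.3) gives the deviation bound

$$
C\{\|\Delta\|(\ell_n/n)^{1/2}+B\ell_n/n\}\le C(\|\Delta\|^2+\omega).
$$

For $S_j^0$, take $x=C\log p$ instead.

Finally, take a union bound over the $O(p)$ choices of indices and over an $n^{-C'}$-net of $\mathcal B$, which has $e^{O(s\log n)}$ points. We have $|\phi(u)-\phi(u')|\le|u-u'|^{1/2}/h$. So every truncated function is Hölder-$1/2$ in $\beta$, with a constant polynomial in $n$. For large $C'$, passing from the net to $\mathcal B$ costs $O(1/n)$. ∎

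From now on we work on this event, and the argument is deterministic. We record three consequences.

*Local mass.* Apply (ii) with $\zeta=G_j$ and $k=l$. Let $\phi=\psi$ be $h^{-1/2}$ times a smooth bump of width of order $h$ that equals one on $[x-h,x+h]$. This gives the first bound below. The second follows from it by (A.2) and Fubini's theorem:

$$
h^{-1}P_n\{G_j1(|U_k-x|\le h)\}\le C,\qquad P_n\{G_j\phi(U_k)^2\}\le C\|\phi\|_{(1)}^2.\tag{A.4}
$$

*Orthogonality.* Define

$$
N(\phi)=P_n\{\xi'\phi(U)\},\qquad N_j(\phi)=\partial_jN(\phi)=P_n\Big\{\sum_k\xi_k\dot\phi_k(U_k)\,\partial_jU_k-Z_j'W\phi(U)\Big\}.
$$

Apply (i) to $\phi_k$ and $h\dot\phi_k$, and bound the means by (3.2) and (A.2). With $\tau_1=\tau/h+\|\Delta\|/\sqrt h$, this gives

$$
|N(\phi)|\le C\tau\|\phi\|_{(2)},\qquad |N_j(\phi)|\le C\tau_1\|\phi\|_{(2)}.\tag{A.5}
$$

*Smoothing.* Let $\kappa(t)=K(t)(1,t)'$ and $\kappa_h=\kappa(\cdot/h)/h$. For a linear functional $\Lambda$,

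$$
|\Lambda\phi|\le b\|\phi\|_{(2)}\ \text{ for all }\phi\quad\Longrightarrow\quad\big\|x\mapsto\Lambda\{\kappa_h(\cdot-x)\}\big\|_{(2)}\le Cb.\tag{A.6}
$$

To see this, pair $h^i$ times the $i$th derivative, $i\le2$, with a function $\psi\in L^2$. The result is $\pm\Lambda\{(\kappa^{(i)})_h*\psi\}$. By Young's inequality and $K\in C^4$, the convolution has $\|\cdot\|_{(2)}$-norm at most $C\|\psi\|_{L^2}$.

### A.3 The backfitting equations

Fix $\beta\in\mathcal B$ and write $f_k=f_k(\cdot;\beta)$. Let $J_k\supset I_k$ be any compact interval within distance $h/2$ of $I_k$. Parametrise the unknowns in (2.1) by

$$
\hat f_k(x)=f_k(x)+a_k(x),\qquad h\eta_k(x)=f_k(x+h)-f_k(x)+b_k(x).
$$

Let $\mathbb H$ be the space of $\theta=(a_k,b_k)_{k\le d}$, defined on the $J_k$, with norm $\|\cdot\|_{(2)}$.

In the $k$th equation put $t=(U_k-x)/h$. Let $\mathcal L\theta\in\mathbb R^d$ have $k$th entry $a_k(x)+tb_k(x)$ and other entries $a_l(U_l)$. Then $\tilde v=v+e$, where $e$ is $\mathcal L\theta$ with

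$$
R=f_k(x)+t\{f_k(x+h)-f_k(x)\}-f_k(U_k)
$$

added to its $k$th entry. So (2.1) reads $F(\theta,\beta)=0$, and we compare $F$ with a linear operator $\mathcal T$:

$$
F_k(x)=h^{-1}P_n\{\kappa(t)Q_k(Y,v+e)\},\qquad (\mathcal T\theta)_k(x)=h^{-1}P_n\{\kappa(t)(W\mathcal L\theta)_k\}.
$$

**Lemma 2.** *For large $n$, $\mathcal T$ is invertible on $\mathbb H$ and $\|\mathcal T^{-1}\|\le C$.*

*Proof.* Write $\mathcal T=\hat\Omega+\hat{\mathcal V}$, where $\hat\Omega$ multiplies the $k$th component by a $2\times2$ matrix:

$$
\hat\Omega_k(x)=h^{-1}P_n\{\kappa(t)(1,t)W_{kk}\},\qquad (\hat{\mathcal V}\theta)_k(x)=\sum_{l\ne k}h^{-1}P_n\{\kappa(t)W_{kl}a_l(U_l)\}.
$$

Remove the hats when $P$ replaces $P_n$. By (R4) and (R5), $q_k=g_kE(W_{kk}\mid U_k=\cdot)$ lies between $c$ and $C$ almost everywhere on $I_k$. Hence, by (R1), the eigenvalues of $\Omega_k$ are at least $c$ on $J_k$.

Lemma 1(ii), used as for (A.4), gives $\sup|\hat\Omega_k-\Omega_k|\le C\sqrt\omega$. Also $[\hat\Omega_k]_2\le C$ by (A.4). So $\hat\Omega^{-1}$ is bounded on $\mathbb H$.

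By (A.6), together with Lemma 1(ii) for the first bound and Cauchy–Schwarz for the second,

$$
\|(\hat{\mathcal V}-\mathcal V)\theta\|_{(2)}\le C\sqrt\omega\|\theta\|_{(2)},\qquad \|\mathcal V\theta\|_{(2)}\le C\|a\|_{L^2}.
$$

Here $L^2$ norms are taken over the $I_k$. Since $\omega\to0$, it follows that

$$
\|\theta\|_{(2)}\le C\|\mathcal T\theta\|_{(2)}+C\|a\|_{L^2}.\tag{A.7}
$$

By equicontinuity, uniformly in $x\in I_k$,

$$
(\mathcal V\theta)_k(x)=\int_{I_k}\kappa_h(u-x)q_k(u)(\Pi a)_k(u)\,du=\Omega_k(x)\big((\Pi a)_k(x),0\big)'+o(1)\|a\|_{L^2}.
$$

So the first entry of $\Omega_k^{-1}(\mathcal T\theta)_k$ is $(a+\Pi a)_k$, up to an $L^2$ error of $o(1)\|\theta\|_{(2)}$. By (R5),

$$
c\|a\|_{L^2}^2\le E\{a(U)'Wa(U)\}=\sum_k\int_{I_k}q_ka_k(a+\Pi a)_k\le C\|a\|_{L^2}\big\{\|\mathcal T\theta\|_{(2)}+o(1)\|\theta\|_{(2)}\big\}.
$$

With (A.7) this gives $\|\theta\|_{(2)}\le C\|\mathcal T\theta\|_{(2)}$. Since $\hat\Omega$ is invertible and $\hat{\mathcal V}$ has finite rank, the injective operator $\mathcal T$ is also onto. ∎

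**Lemma 3.** *For a small constant $c_1$, large $n$ and each $\beta\in\mathcal B$, the equation $F=0$ has exactly one root with $\|\theta\|_{(2)}\le c_1\sqrt h$. This root satisfies $\|\theta\|_{(2)}\le C\tau$. The resulting $\hat L$ is continuous on $\mathcal B$, extends to a $C^1$ function near each point of $\mathcal B$ in $\mathbb R^{dp}$, and*

$$
\|\nabla\hat L(\beta)-P_nS^0+\Sigma\Delta\|_\infty\le C(\|\Delta\|^2+\omega).\tag{A.8}
$$

*Proof.* *Step 1: bounds on $F$.* Fix $j$ and $k$. For a function $y$ of an observation and of $x\in J_k$, define

$$
\langle y\rangle=\Big(\int_{J_k}h^{-1}P_n\{G_j1(|t|\le1)[y]_2^2\}\,dx\Big)^{1/2}+\sqrt h\sup_{|t|\le1}[y]_1,
$$

with derivatives taken in $x$. The product rule gives the first bound below. Cauchy–Schwarz and (A.4) give the second, for any $\zeta$ free of $x$ with $|\zeta|\le CG_j$:

$$
\langle yz\rangle\le Ch^{-1/2}\langle y\rangle\langle z\rangle,\qquad \|h^{-1}P_n\{\kappa(t)\zeta y\}\|_{(2)}\le C\langle y\rangle.\tag{A.9}
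$$

The second bound also holds with $\dot\kappa$ in place of $\kappa$.

By (A.2) and (A.4), $\langle\mathcal L\theta\rangle\le C\|\theta\|_{(2)}$. On $|t|\le1$, Taylor's formula and (R3) give $[R]_2\le Ch^2$ and $[\partial_jR]_2\le Ch(1+|X_j|)$. At fixed $\theta$, the entries of $\partial_j\mathcal L\theta$ are $h^{-1}b_k(x)\partial_jU_k$ and $\dot a_l(U_l)\partial_jU_l$. Hence, with $\epsilon=\|\theta\|_{(2)}+h^2$,

$$
\langle e\rangle+\big\langle h\,\partial_je/(1+|X_j|)\big\rangle\le C\epsilon.
$$

Put $\Gamma_1=Q_k(Y,v+e)-\xi_k$ and $\Gamma_2=\nabla Q_k(Y,v+e)+W_k$, where $W_k$ is the $k$th column of $W$. If $\|\theta\|_{(2)}\le c_1\sqrt h$, then $[e]_1$ is uniformly small. The chain rule and (R4) then give $\langle\Gamma_1/G\rangle+\langle\Gamma_2/G\rangle\le C\epsilon$.

Now differentiate directly, with $N$ and $N_j$ acting on the $k$th component:

$$
\begin{aligned}
F_k&=N\{\kappa_h(\cdot-x)\}+h^{-1}P_n(\kappa\Gamma_1),\\
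\{(D_\theta F+\mathcal T)\vartheta\}_k&=h^{-1}P_n(\kappa\,\Gamma_2'\mathcal L\vartheta),\\
\partial_jF_k&=N_j\{\kappa_h(\cdot-x)\}+h^{-1}P_n\big\{h^{-1}\dot\kappa\,\Gamma_1\partial_jU_k+\kappa\,\Gamma_2'Z_j+\kappa(\Gamma_2-W_k)'\partial_je\big\}.
\end{aligned}
$$

By (A.5), (A.6) and (A.9),

$$
\|F(0,\beta)\|_{(2)}\le C\tau,\qquad \|D_\theta F+\mathcal T\|\le C\epsilon/\sqrt h,\qquad \|\partial_jF\|_{(2)}\le C(\tau_1+\epsilon/h).
$$

*Step 2: the root.* For small $c_1$, the map $\theta\mapsto\theta+\mathcal T^{-1}F(\theta,\beta)$ has Lipschitz constant at most $1/2$ on the ball of radius $c_1\sqrt h$. It moves the origin by at most $C\tau=o(\sqrt h)$. So it has a unique fixed point in the ball, of norm at most $C\tau$, and $\|(D_\theta F)^{-1}\|\le C$ there.

A root on the $J_k$ restricts to a root on the $I_k$, which contain the data. By uniqueness, $\hat L(\beta)$ does not depend on the choice of the $J_k$.

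Take $J_k$ to be the $h/4$-neighbourhood of $I_k(\beta)$. Then $F$ is $C^1$ in $(\theta,\beta)$ near the root, because $\mathbb H$ embeds in $C^1$ and $F$ is a finite sum of smooth compositions. The implicit function theorem gives a $C^1$ branch of roots near $\beta$ in $\mathbb R^{dp}$, with

$$
\|\partial_j\theta\|_{(2)}\le C\|\partial_jF\|_{(2)}\le C\tau_1.
$$

The same $J_k$ are admissible at nearby points of $\mathcal B$. By uniqueness, the branch agrees there with the roots already found.

*Step 3: the score.* Differentiate $\hat L=P_nQ\{Y,v+a(U)\}$ and expand $\nabla Q$ about $v$:

$$
\partial_j\hat L-P_nS_j=N_j(a)+N(\partial_ja)+O\Big(P_n\big[G_j|a(U)|\{|a(U)|+|\dot a(U)|+|(\partial_ja)(U)|\}\big]\Big).
$$

By (A.5), (A.4) and Cauchy–Schwarz, each term on the right is $O(\tau\tau_1)$. Finally,

$$
\tau\tau_1=\omega+\|\Delta\|\sqrt\omega\le2(\omega+\|\Delta\|^2),
$$

and Lemma 1(iii) gives (A.8). ∎

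### A.4 Proofs of the theorems

**Proof of Theorem 1.** By (A.8), (A.1) and Lemma 1(iii),

$$
\sup_{\beta\in\mathcal B}\|\nabla\hat L(\beta)+\Sigma\Delta\|_\infty=o(\lambda).\tag{A.10}
$$

Below, vectors belonging to one block of $\beta$ are padded with zeros.

*Step 1: an interior maximiser.* On $\mathcal B\cap\mathbb S$ we have $\beta_k^{0\prime}\Delta_k=-\|\Delta_k\|^2/2$. So the projection of $\Delta_{\mathcal A}$ on the null space of $\Sigma_{\mathcal{AA}}$ has norm at most $\|\Delta\|^2$. The spectral norm of the symmetric matrix $\Sigma^+$ is at most $\bar\varphi_n\le C$. Hence $\Delta'\Sigma\Delta\ge c\|\Delta\|^2$, with $c$ independent of $C_0$.

Integrate (A.10) along the segment from $\beta^0$ to $\beta$, and use that $\rho_\lambda$ is $\rho_0$-Lipschitz:

$$
M(\beta)-M(\beta^0)\le-c\|\Delta\|^2/2+2\rho_0\lambda\sqrt s\,\|\Delta\|.
$$

For $C_0>4\rho_0/c$, this is negative when $\|\Delta\|=\delta$. So a maximiser $\hat\beta$ of $M$ on the compact set $\mathcal B\cap\mathbb S$ satisfies $\|\hat\beta-\beta^0\|<\delta$. It satisfies (a) by construction. From now on $\Delta=\hat\beta-\beta^0$.

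*Step 2: the $\ell_\infty$ bound.* Perturbing one active coordinate and renormalising its block gives the Lagrange conditions

$$
\nabla_{\mathcal A}\hat L(\hat\beta)-\lambda z=\sum_k\nu_k\hat\beta_k,\qquad |z_j|\le\dot\rho_\lambda(|\hat\beta_j|).
$$

Put $y=\nabla_{\mathcal A}\hat L(\hat\beta)+\Sigma_{\mathcal{AA}}\Delta_{\mathcal A}-\lambda z$. Then $\|y\|_\infty\le\lambda\{\|z\|_\infty+o(1)\}$ by (A.10), and

$$
\Sigma_{\mathcal{AA}}\Delta_{\mathcal A}=y-\sum_k\nu_k\hat\beta_k.
$$

Taking the inner product with the null vector $\beta_k^0$ gives $|\nu_k|\le2\|y\|$. Applying $\Sigma^+$, which annihilates each $\beta_k^0$, gives

$$
\Delta_{\mathcal A}=\Sigma^+y+w,\qquad \|w\|\le C(\|y\|\,\|\Delta\|+\|\Delta\|^2)=O(s\lambda^2)=o(\lambda).\tag{A.11}
$$

Thus $\|\Delta\|_\infty\le\lambda\{\bar\varphi_n\rho_0+o(1)\}\le m_\beta$. So every active $\hat\beta_j$ has the correct sign and $|\hat\beta_j|\ge m_\beta$. It follows that $\|z\|_\infty\le\dot\rho_\lambda(m_\beta)$, and (A.11) now gives (b). The last sentence of the theorem follows because $\varphi_n\ge c$.

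*Step 3: the inactive coordinates.* By (R3) and (R4), $|\Sigma_{j\mathcal A}w|\le C\|w\|$ for every $j$. So (A.10), (A.11) and (R7) give

$$
\|\nabla_{\mathcal A^c}\hat L(\hat\beta)\|_\infty\le\|\Sigma_{\mathcal A^c\mathcal A}\Sigma^+y\|_\infty+o(\lambda)\le\{1-\alpha+o(1)\}\lambda\rho_0<\lambda\rho_0.
$$

Now hold $n$ and the data fixed, and let $\beta\to\hat\beta$ in $\mathbb S$. Form $\beta^\circ\in\mathcal B\cap\mathbb S$ by setting the inactive coordinates of $\beta$ to zero and renormalising each block. Since $\|\beta_{\mathcal A}-\beta^\circ_{\mathcal A}\|=O(\|\beta_{\mathcal A^c}\|^2)$,

$$
M(\beta)-M(\beta^\circ)\le\big\{\|\nabla_{\mathcal A^c}\hat L(\hat\beta)\|_\infty-\lambda\rho_0+o(1)\big\}\|\beta_{\mathcal A^c}\|_1\le0.
$$

As $M(\beta^\circ)\le M(\hat\beta)$, the point $\hat\beta$ is a local maximiser on $\mathbb S$.

*Step 4: the functions.* On $I_k(\hat\beta)$, Lemma 3, (A.2) and (R3) give $|\hat f_k-f_k^0|\le C(\sqrt\omega+\delta)$. The endpoints of $I_k(\hat\beta)$ and $I_k(\beta^0)$ differ by $O(s\lambda)$, and $f_k^0$ is Lipschitz. This proves (c). ∎

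**Proof of Theorem 2.** By (A.8) and the added rate condition,

$$
\|y-P_nS^0_{\mathcal A}\|\le C\sqrt s\,\|\Delta\|^2+o(n^{-1/2}).
$$

Equation (A.11) gives $\|\Delta\|\le C\|y\|$, and $\sqrt s\,\|\Delta\|=O(s\lambda)\to0$. So the first term on the right is $o(\|y\|)$. Since $E\|P_nS^0_{\mathcal A}\|^2\le Cs/n$, both $\|y\|$ and $\|\Delta\|$ are $O_P\{(s/n)^{1/2}\}$.

Therefore $\sqrt s\,\|\Delta\|^2+\|w\|=O_P(s^{3/2}/n)$. This is $o_P(n^{-1/2})$, because $s^3/n\le ns\omega^2\to0$. The expansion now follows from (A.11).

By (R4) and Hölder's inequality, $E|u'\Sigma^+S_{\mathcal A}^0|^3\le C$. Lyapunov's theorem completes the proof. ∎
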